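# Global Geometric PID Control of a Quadrotor UAV under Unknown Attitude-Dependent Forces, with a Sharp Sensitivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PID controller on $\mathsf{SE}(3)$ is constructed for a quadrotor whose uncertain force and moment are unknown functions of its state and thrust. The force is the sum of a part in a known compact convex set and a dissipative part. Both uncertainties satisfy quadratic growth bounds and Lipschitz bounds. The main hypothesis is $L_R^2/\mu^2+L_f^2<1$, where $L_R$ and $L_f$ bound the sensitivity of the force to attitude and thrust, and $\mu$ is a thrust margin of the command. With large enough gains and one initial choice of the branch of the attitude error, the position error enters any prescribed ball from every initial state. The total thrust stays positive and bounded, but the moment is not limited. The error converges to zero at any prescribed exponential rate when the uncertainties along the commanded motion are constant or evolve by a known law. This covers constant disturbances, and hovering under any unknown time-invariant uncertainty in the class. For hovering with an uncertainty set that has interior, the hypothesis is sharp apart from the case of equality.

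## I. INTRODUCTION

A quadrotor accelerates by turning its thrust axis, so most of its controllers compute a desired force and then rotate the vehicle toward it. Goodarzi, Lee and Lee [1] added integral terms to the geometric controller of [2] in order to reject a constant force and a constant moment. Their main result gives exponential stability for initial attitude errors below $90^\circ$, with gains tied to a bound on the position error, and attractiveness for errors below $180^\circ$. It assumes that the commanded force never vanishes in closed loop. The controller also differentiates that force twice, which requires acceleration and jerk when the disturbance is unknown (see also [3]).

The restrictions on the initial state have since been removed. Constant forces are rejected by saturated backstepping in [4], and globally by hybrid feedback in [5]. Martins, Cardeira and Oliveira [6] obtain global asymptotic and semi-global exponential tracking for the nominal model under thrust and torque limits, with robustness to small perturbations.

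Aerodynamic forces, however, change when the vehicle turns, and the attitude needed to balance them is then defined only implicitly. The design of [7] takes the force to be independent of attitude. Pucci, Hamel, Morin and Samson [8] reduce axisymmetric bodies to that case when their known lift and drag coefficients satisfy an identity. They prove local exponential stability, and convergence of those solutions whose commanded force stays away from zero. Learning-based controllers admit unknown forces but guarantee bounded errors [9], [10]. Global PID theory for unknown nonlinearities [11], [12] treats fully actuated second-order systems.

This paper extends the position tracking result of [1] from unknown constants to unknown functions, using the same number of integrators. Mass, inertia and the full state are assumed known. Under Assumptions 1 and 2 and the sensitivity condition (6), and for sufficiently large gains, the results are as follows.

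(i) The uncertain force may depend on time, position, velocity, attitude and thrust, without symmetry or a parametric form. The uncertain moment may also depend on angular velocity.

(ii) One set of gains gives any prescribed ultimate accuracy from all initial states. The commanded force provably never vanishes, and neither acceleration nor jerk is measured.

(iii) Tracking is exact, with any prescribed exponential rate, for constant disturbances and for hovering under unknown time-invariant uncertainties. Two further cases are given in Section IV-C.

(iv) For hovering with an uncertainty set that has interior, the condition cannot be relaxed beyond equality. Past it, there is an admissible force for which no input gives exponential stability, even if the force is known.

To our knowledge, global exact regulation under unknown attitude-dependent forces, and its threshold, have not been established before.

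Several tools are borrowed. The integral of a combined position and velocity error is from [1], and its anti-windup form is a variant of the conditional integrator [13]. We also use nested saturations [14], lifting of the attitude error [15], and a small-gain Lyapunov function of maximum type [16]. A contraction argument for an input-dependent aerodynamic force appears in [9].

## II. QUADROTOR DYNAMICS MODEL

Let $x,v\in\mathbb R^3$ be the position and velocity, $R\in\mathsf{SO}(3)$ the attitude, and $\Omega$ the body angular velocity. The mass is $m$, the inertia is $J=J^T>0$, and the inputs are the total thrust $f$ and the moment $M$. With $\hat ab=a\times b$,

$$\dot x=v,\qquad m\dot v=mge_3-fRe_3+\Delta_x(t,x,v,R,f),\tag{1}$$

$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R(t,x,v,R,\Omega,f).\tag{2}$$

The functions $\Delta_x,\Delta_R$ are continuous and unknown. All statements apply to every maximal solution. Units are fixed throughout, so quantities are treated as dimensionless.

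We write $d(R,R')\in[0,\pi]$ for the rotation angle of $R^TR'$, and $B_r$ for the closed ball of radius $r$ about the origin. The Euclidean projection onto a closed convex set $\mathcal U$ is $\Pi_{\mathcal U}$, and $\mathrm{sat}_r=\Pi_{B_r}$.

The command consists of a smooth position $x_d(t)$ with bounded derivatives of orders two to four, and a smooth unit heading $b_{1_d}(t)$ with two bounded derivatives. Define

$$e_x=x-x_d,\qquad e_v=v-\dot x_d,\qquad F_d=mge_3-m\ddot x_d .$$

The designer knows a nonempty compact convex set $\mathcal K\subset\mathbb R^3$ and constants $L_R,L_f,\ell\ge0$ for which the following assumptions hold. Such uncertainties are called *admissible*.

**Assumption 1 (Growth).** $\Delta_x=\Delta_1+\Delta_2$, and at every time and state

$$\begin{gathered}\Delta_1\in\mathcal K,\qquad e_v\cdot\Delta_2\le0,\qquad\|\Delta_2\|\le\ell(\|e_v\|+\|e_v\|^2),\\ \|\Delta_R\|\le\ell(1+\|e_v\|^2+\|\Omega\|^2).\end{gathered}\tag{3}$$

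**Assumption 2 (Sensitivity).** Whenever $\|e_x\|,\|e_v\|\le1$,

$$\|\Delta_x(t,x,v,R,f)-\Delta_x(t,x_d,\dot x_d,R',f')\|\le L_R\,d(R,R')+L_f|f-f'|+\ell(\|e_x\|+\|e_v\|),\tag{4}$$

$$\begin{aligned}&\|\Delta_R(t,x,v,R,\Omega,f)-\Delta_R(t,x_d,\dot x_d,R',\Omega',f')\|\\&\quad\le\ell(1+\|\Omega\|+\|\Omega'\|)^2\big(\|e_x\|+\|e_v\|+d(R,R')+\|\Omega-\Omega'\|+|f-f'|\big).\end{aligned}\tag{5}$$

The constant $\ell$ may be arbitrarily large. Both assumptions are needed only for thrusts in the interval of Proposition 2(i). The uncertainties of [1] correspond to a cube $\mathcal K$ with $L_R=L_f=0$. Forces that depend on $\Omega$ or $M$ are not covered.

## III. TRIM CONDITIONS

The thrust margin of the command is

$$\mu=\inf_{t\ge0,\ w\in\mathcal K}\|(F_d(t)+w)\times b_{1_d}(t)\|.$$

In Sections III and IV we assume the *sensitivity condition*

$$\mu>0,\qquad \frac{L_R^2}{\mu^2}+L_f^2<1.\tag{6}$$

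For hovering with a horizontal heading, $\mathcal K=B_\delta$ and $L_f=0$, it reads $\delta+L_R<mg$.

Choose $\eta\in(0,\mu)$ so that $\kappa=(L_R^2/(\mu-\eta)^2+L_f^2)^{1/2}<1$, and put $\mathcal U=\mathcal K+B_\eta$. To a force correction $u\in\mathcal U$ we assign an attitude by the rule of [1], [2]:

$$\mathcal R(t,u)=[\,b_2\times b_3,\ b_2,\ b_3\,],\qquad b_3=\frac{F_d+u}{\|F_d+u\|},\qquad b_2=\frac{b_3\times b_{1_d}}{\|b_3\times b_{1_d}\|}.$$

A vehicle that follows the command and applies this correction experiences the uncertain force

$$N(t,u)=\Delta_x\big(t,x_d,\dot x_d,\mathcal R(t,u),\|F_d+u\|\big).$$

**Proposition 1.** Under Assumptions 1 and 2 and (6), the following properties hold.

(i) $\mathcal R$ is smooth on $[0,\infty)\times\mathcal U$, with bounded first and second derivatives, and $d(\mathcal R(t,u),\mathcal R(t,u'))\le\|u-u'\|/(\mu-\eta)$.

(ii) $N(t,\cdot)$ maps $\mathcal U$ into $\mathcal K$ and is $\kappa$-Lipschitz. It has a unique fixed point $u_*(t)\in\mathcal K$.

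(iii) If $u=\Pi_{\mathcal U}(y)$ and $w\in\mathcal K$, then $(y-u)\cdot(u-w)\ge\eta\|y-u\|$.

*Proof.* See Appendix A. ∎

We call $u_*$ the *trim force*. It is unknown to the controller.

The designer may supply a prediction $h(t,u)$ of its rate of change. This can be any smooth function that is bounded, with bounded first derivatives, on $[0,\infty)\times\mathcal U$. The default is $h=0$. The predicted angular velocity and acceleration are

$$\hat\omega(t,u)=\mathcal R^T\big(\partial_t\mathcal R+(\partial_u\mathcal R)h\big),\qquad\alpha(t,u)=\partial_t\omega+(\partial_u\omega)h .$$

These are known functions, and $\omega,\partial_u\omega,\alpha$ are bounded. The remaining trim quantities are

$$R_*=\mathcal R(t,u_*),\quad\Omega_*=\omega(t,u_*),\quad f_*=\|F_d+u_*\|,\quad\tau_*=\Delta_R(t,x_d,\dot x_d,R_*,\Omega_*,f_*).$$

## IV. POSITION CONTROLLED FLIGHT MODE

### A. Tracking Errors

Fix a desired rate $\lambda>0$. Set $c=2\lambda$, $\bar h=\sup\|h\|$ and $D=\operatorname{diam}\mathcal U+\bar h/c$. Choose $\nu,\sigma>0$ with

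$$\nu\le c,\qquad\bar v:=\frac{16D\nu}{\eta}\le\min\Big\{1,\frac{\eta}{4(mc+2\ell)}\Big\},\qquad\sigma>\ell(1+\sup\|\omega\|^2).\tag{7}$$

For a gain $k_v$, the force correction $u$ and its integral term $e_i$ are defined by

$$\begin{gathered}s=e_v+\mathrm{sat}_\nu(ce_x),\qquad y=e_i+k_vs,\qquad u=\Pi_{\mathcal U}(y),\\ \dot e_i=c(u-e_i)+h(t,u).\end{gathered}\tag{8}$$

The computed attitude is $R_c=\mathcal R(t,u)$. The attitude error $e_R(t)\in\mathbb R^3$ is the continuous solution of

$$\exp\hat e_R=R_c^TR,\qquad\|e_R(0)\|\le\pi.\tag{9}$$

If the initial error is a half turn, either choice of $e_R(0)$ may be used. The continuation is unique while $\|e_R\|<2\pi$, since $\exp$ is a local diffeomorphism there. For a gain $k_R$, define

$$e_\Omega=\Omega-\omega(t,u),\qquad\rho=1+\|e_v\|^2,\qquad p=\frac{e_\Omega}{\rho}+k_Re_R.\tag{10}$$

### B. Position Tracking Controller

The control inputs and the second integral term are

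$$\begin{aligned}f&=\|F_d+u\|,\\ M&=-k_\Omega\rho^2(1+\|p\|^2)Jp-e_I+\omega\times J\omega+J\alpha,\\ \dot e_I&=c\big(\mathrm{sat}_\sigma(e_I+k_\Omega Jp)-e_I\big),\end{aligned}\tag{11}$$

with $\omega,\alpha$ evaluated at $(t,u)$. The integrators start at any $e_i(0)\in\mathcal U+B_{\bar h/c}$ and $e_I(0)\in B_\sigma$.

When $h=0$ and no saturation is active, $\dot e_i=ck_v(e_v+ce_x)$, which is the integral term of [1] up to scale. The factor $\rho^2(1+\|p\|^2)$ equals one at zero error. For large errors it dominates the quadratic growth in (3).

The inputs are continuous in time. Through (9), the controller remembers a branch of the logarithm, so it is not a single-valued function of $R$. This is why the topological obstruction of [17] does not apply.

We call the gains *sufficiently large* if

$$k_v\ge k_v^*,\qquad k_R\ge k_R^*(k_v),\qquad k_\Omega\ge k_\Omega^*(k_v,k_R),$$

for the thresholds constructed in the Appendix. These thresholds depend only on the known data above. The constants $C_0,\epsilon_0>0$ below may also depend on the gains. None of them depends on the particular uncertainty or on the initial state.

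**Proposition 2 (Global Boundedness and Accuracy).** Suppose that Assumptions 1 and 2 and (6) hold. Consider the controller (7)–(11) with sufficiently large gains. For every initial position, velocity, attitude and angular velocity, the following hold.

(i) The solution exists for all $t\ge0$, and $e_x,e_v,\Omega,M,\dot f$ are bounded. At all times, $\|e_R\|\le5\pi/4$ and

$$0<\mu-\eta\le f\le\bar f:=\sup_{t\ge0,\ u\in\mathcal U}\|F_d(t)+u\|.$$

(ii) There is a time $T\le C_0(1+\|e_x(0)\|+\|e_v(0)\|^2)$ such that

$$\|e_x(t)\|\le\frac{8D^2}{\eta\lambda k_v}\qquad\text{for all }t\ge T.$$

*Proof.* See Appendix B. ∎

The main result shows that the remaining error is driven only by unpredicted changes of the trim. Define

$$\mathcal E=\|e_x\|+\|e_v\|+d(R,R_*)+\|\Omega-\Omega_*\|+\|e_i-u_*\|+\|e_I-\tau_*\|.$$

**Proposition 3 (Position Controlled Flight Mode).** Under the hypotheses of Proposition 2, suppose that $u_*$ and $\tau_*$ are locally absolutely continuous, and let

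$$\vartheta(t)=\|\dot u_*-h(t,u_*)\|+\|\dot\tau_*\|.$$

Then, from every initial state and for all $t\ge T$,

$$\mathcal E(t)\le C_0e^{-\lambda(t-T)}+C_0\int_T^te^{-\lambda(t-t')}\vartheta(t')\,dt'.\tag{12}$$

If $\vartheta=0$, every solution therefore converges to the trim motion at the rate $\lambda$. In that case the trim motion is also exponentially stable: $\mathcal E(0)\le\epsilon_0$ implies $\mathcal E(t)\le C_0\mathcal E(0)e^{-\lambda t}$ for all $t\ge0$.

*Proof.* See Appendix C. ∎

### C. Cases of Exact Tracking

For admissible uncertainties satisfying (6), we have $\vartheta=0$ in each of the following cases.

*1) Constant disturbances.* Take $h=0$. Then $u_*=\Delta_x$ and $\tau_*=\Delta_R$ for every command. This is the setting of [1]. Its assumption on the closed-loop force is replaced by $\mu>0$, which can be checked before flight.

*2) Hovering with unknown aerodynamics.* Let $x_d,b_{1_d}$ be constant, let the uncertainties be independent of $t$, and take $h=0$. Then $N$ is independent of $t$ and $\omega=0$, so $u_*$ and $\tau_*$ are constant. The same holds at constant velocity if the uncertainties are also independent of $x$.

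*3) Steady turns with unknown aerodynamics.* Let $Q=\exp(t\omega_0\hat e_3)$, $x_d=Qx_d(0)$ and $b_{1_d}=Qb_{1_d}(0)$. Suppose that $Q\mathcal K=\mathcal K$ and that the uncertainties are independent of $t$. Suppose also that replacing $(x,v,R)$ by $(Qx,Qv,QR)$ multiplies $\Delta_x$ by $Q$ and leaves $\Delta_R$ unchanged. Uniqueness of the fixed point gives $u_*=Qu_*(0)$. With $h=\omega_0e_3\times u$, we have $\dot u_*=h(t,u_*)$, and $\Omega_*,\tau_*$ are constant.

*4) Known aerodynamics with unknown constant offsets.* Add a term to $M$ that cancels the known moment, so that $\tau_*$ is constant. Here $N=N_0+w$, with $N_0$ known and $w$ constant. Suppose that $N_0$ is smooth, with bounded first and second derivatives. Since $\|\partial_uN_0\|\le\kappa<1$, we may take

$$h=(I-\partial_uN_0)^{-1}\partial_tN_0 .$$

Differentiating $u_*=N_0(t,u_*)+w$ gives $\dot u_*=h(t,u_*)$ for every $w$. Neither the axisymmetry nor the coefficient identity of [8] is required.

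### D. Direction of the First Body-Fixed Axis

The heading affects (6) only through $\mu$. For every heading,

$$\mu\le\mu_0:=\inf_{t\ge0,\ w\in\mathcal K}\|F_d(t)+w\|,$$

and $\mu_0$ is the least thrust that the command may require. If $\mu_0>0$, the heading can be chosen to make $\mu$ arbitrarily close to $\mu_0$.

To see this, let $n(t)$ be the direction of the point of $F_d(t)+\mathcal K$ nearest the origin. It is Lipschitz in $t$, and convexity gives $n\cdot(F_d+w)\ge\mu_0$ for all $w\in\mathcal K$. Mollifying and normalizing $n$ gives a smooth unit vector $\tilde n$ with bounded derivatives and $\tilde n\cdot(F_d+w)\ge\mu_0-\epsilon$. Start with $b_{1_d}(0)\perp\tilde n(0)$ and solve

$$\dot b_{1_d}=-(b_{1_d}\cdot\dot{\tilde n})\,\tilde n .$$

The solution remains a unit vector normal to $\tilde n$, so $\mu\ge\mu_0-\epsilon$. For hovering, any constant heading normal to $n$ gives $\mu=\mu_0$.

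## V. SHARPNESS OF THE SENSITIVITY CONDITION

Consider hovering, so that $\mu_0=\operatorname{dist}(-mge_3,\mathcal K)$. If $\mu_0>0$ and $L_R^2/\mu_0^2+L_f^2<1$, Proposition 3 gives one controller that is exponentially stabilizing for every admissible time-invariant uncertainty. The reverse inequality rules this out.

**Proposition 4 (Failure above the Threshold).** Suppose that $\mathcal K$ has nonempty interior, that $\mu_0=\operatorname{dist}(-mge_3,\mathcal K)>0$, and that

$$L_R^2/\mu_0^2+L_f^2>1.$$

Then there are a unit vector $a$ and an admissible force $\Delta_x(R,f)$, smooth for $f\neq0$, such that the following hold with $\Delta_R=0$.

(i) Hovering requires the thrust vector $fRe_3$ to take a unique value $F_0$.

(ii) Let $x_d$ be constant and let $C,\lambda>0$. If $e_x(0)=\delta a$ with $\delta>0$ small enough, no input achieves

$$\|e_x\|+\|e_v\|+\|fRe_3-F_0\|\le C\delta e^{-\lambda t}\qquad\text{for all }t\ge0 .$$

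(iii) Let $x_d=\delta\sin(\varpi t)\,a$ for any $\delta,\varpi>0$. No motion with bounded $\Omega$ and bounded Lipschitz $f$ satisfies $e_x\to0$.

*Proof.* See Appendix D. ∎

These obstructions concern trajectories, so they also apply to controllers that know $\Delta_x$. The threshold is sharp for the whole class, although particular forces above it may be harmless. The case of equality is not decided here.

## VI. NUMERICAL EXAMPLE

We evaluate (6) for hovering in a constant wind $v_w$, with

$$\Delta_x=w-R\Lambda R^T(v-v_w).$$

The offset $w$, the wind and the symmetric drag matrix $\Lambda$ are unknown. They satisfy $\|w\|\le\delta_0$, $\|v_w\|\le V_w$ and $0\le\Lambda\le\bar dI$.

Take $\Delta_2=-R\Lambda R^Tv$ and $\mathcal K=B_{\delta_0+\bar dV_w}$. Since $\|\Lambda-\tfrac12\bar dI\|\le\tfrac12\bar d$, inequality (4) holds with $L_R=\bar dV_w$ and $L_f=0$. For a horizontal heading, (6) becomes

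$$\delta_0+2\bar dV_w<mg.$$

The vehicle of [1] has $m=0.755$ kg, and the disturbance used there has norm below $\delta_0=1.14$ N. For the illustrative values $\bar d=0.3$ N s/m and $V_w=10$ m/s, we obtain $\mu>3.26$ N and $L_R=3$ N, so $\eta=0.2$ N is allowed. One controller then reaches exact hover from every initial state, for all such offsets, winds and drag matrices, and for any admissible time-invariant moment. Its total thrust stays between $3.06$ N and $11.75$ N.

No simulation or experiment is reported. The gain thresholds of the proof are conservative, and limits on the moment or on individual rotors are not enforced.

## APPENDIX

### A. Proof of Proposition 1

For $u\in\mathcal U$ we have $\|(F_d+u)\times b_{1_d}\|\ge\mu-\eta$. This gives the smoothness of $\mathcal R$ and the bounds on its derivatives.

Fix $t$, and let $F=F_d+u$ move along a segment in $F_d+\mathcal U$ with velocity $F'$. Split $F'=F'_\parallel+F'_\perp$ along and normal to $b_3$. Let $b_1=b_2\times b_3$, and let $(a_1,a_2,a_3)$ be the body angular velocity of $\mathcal R$ along this path. Then

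$$b_2'=-a_3b_1+a_1b_3,\qquad a_1^2+a_2^2=\|b_3'\|^2=\|F'_\perp\|^2/\|F\|^2 .$$

Write $b_{1_d}=\cos\theta\,b_1+\sin\theta\,b_3$, where $\cos\theta=\|b_3\times b_{1_d}\|>0$. Differentiating $b_2\cdot b_{1_d}=0$ gives $a_3=a_1\tan\theta$. Hence

$$\|(a_1,a_2,a_3)\|\le\frac{\|F'_\perp\|}{\|F\|\cos\theta}\le\frac{\|F'_\perp\|}{\mu-\eta}.$$

Integration proves (i).

The thrust $\|F\|$ changes at a rate of magnitude $\|F'_\parallel\|$. By the Cauchy–Schwarz inequality,

$$\frac{L_R}{\mu-\eta}\|F'_\perp\|+L_f\|F'_\parallel\|\le\kappa\|F'\|.$$

Integrating and using (4) shows that $N(t,\cdot)$ is $\kappa$-Lipschitz. Its values lie in $\mathcal K$, because $\Delta_2=0$ when $e_v=0$. The contraction principle gives (ii).

The projection satisfies $(y-u)\cdot(u'-u)\le0$ for all $u'\in\mathcal U$. If $y\ne u$, take $u'=w+\eta(y-u)/\|y-u\|$ to obtain (iii). The case $y=u$ is trivial. ∎

### B. Proof of Proposition 2

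We show that the attitude error becomes small in a time independent of the initial state. The translational errors are then bounded one after another.

All gains are at least one. Constants may change from line to line, with these dependencies:

- $C$ is independent of all gains;
- $C_v$ may depend on $k_v$;
- $C_R$ may depend on $k_v$ and $k_R$.

None depends on $k_\Omega$, the uncertainty or the initial state. The signals we differentiate are locally absolutely continuous, and differential relations hold almost everywhere. The derivative of a norm vanishes almost everywhere on its zero set, so zeros need no separate treatment.

*a) Error dynamics.* By variation of constants, $e_i(t)$ is a convex combination of $e_i(0)$ and values of $u+h/c$. It therefore stays in $\mathcal U+B_{\bar h/c}$. Similarly, $\|e_I\|\le\sigma$. Thus

$$\|e_i-w\|\le D,\qquad\|u-w\|\le D\qquad\text{for all }w\in\mathcal U,$$

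and $D\ge2\eta$. The thrust bounds follow from $u\in\mathcal U$. Since $fR_ce_3=F_d+u$,

$$m\dot e_v=-u+\Delta_x+f(R_c-R)e_3,\qquad\|(R_c-R)e_3\|\le\min\{2,\|e_R\|\}.\tag{13}$$

Let $\chi=\dot u-h(t,u)$. Projections are nonexpansive, so $\|\dot u\|\le\|\dot y\|$ and $\|\dot s-\dot e_v\|\le c\|e_v\|$. From (3), (8) and (13),

$$\tfrac{d}{dt}\|e_v\|\le C,\qquad\|\dot e_v\|\le C\rho,\qquad|\dot\rho|\le C\rho^2,\qquad\|\chi\|\le C_v\rho.\tag{14}$$

The first bound uses $e_v\cdot\Delta_2\le0$.

Work on the maximal interval where the solution exists and $\|e_R\|<3\pi/2$. Define $\Omega_c$ by $\dot R_c=R_c\hat\Omega_c$. Proposition 1(i) gives $\|\Omega_c-\omega\|\le C\|\chi\|$. With $\theta=\|e_R\|$, the standard formula for the derivative of the logarithm is

$$\dot e_R=G\Omega-G^T\Omega_c=G(\Omega-\Omega_c)+e_R\times\Omega_c,\qquad G=I+\tfrac12\hat e_R+\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2}\hat e_R^2 .$$

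Here $e_R^TG=e_R^T$, and $G$ is bounded for $\theta\le3\pi/2$. Substituting $e_\Omega=\rho(p-k_Re_R)$ gives

$$\begin{aligned}\tfrac d{dt}\|e_R\|&\le\rho(\|p\|-k_R\|e_R\|)+C\|\chi\|,\\ \|\dot e_R\|&\le C(\|e_\Omega\|+\|\chi\|+\|e_R\|).\end{aligned}\tag{15}$$

Next, $\frac d{dt}\omega(t,u)=\alpha+(\partial_u\omega)\chi$. Equations (2), (10) and (11) give

$$J\dot p=-k_\Omega\rho(1+\|p\|^2)Jp+\frac{\Delta_R-e_I}{\rho}+\Gamma,\tag{16}$$

where

$$\Gamma=\frac{\omega\times J\omega-\Omega\times J\Omega-J(\partial_u\omega)\chi}{\rho}-\frac{\dot\rho}{\rho^2}Je_\Omega+k_RJ\dot e_R .$$

By (14) and (15),

$$\|\Gamma\|\le C_R\big(\|e_\Omega\|+\|e_\Omega\|^2/\rho+\|\chi\|+\|e_R\|\big).\tag{17}$$

We also have $\|e_\Omega\|\le\rho(\|p\|+5k_R)$ and $\|\Delta_R\|\le C(\rho+\|e_\Omega\|^2)$. Consequently there are constants $A_1(k_v)\ge1$ and $A_2(k_v,k_R)\ge1$ with

$$\tfrac d{dt}\|e_R\|\le\rho\,(A_1+\|p\|-k_R\|e_R\|),\tag{18}$$

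$$\tfrac d{dt}\|p\|\le\rho\,(1+\|p\|^2)(A_2-k_\Omega\|p\|).\tag{19}$$

*b) Rotational dynamics.* Let $\epsilon=\min\{1,\eta/(4\bar f)\}$, and require

$$k_R\ge2(1+A_1)/\epsilon,\qquad k_\Omega\ge\max\{2A_2,\ 3(1+A_1)\}.$$

By (19), the set $\|p\|\le1$ is forward invariant. Hence $\|p\|>1$ only on an initial interval $[0,t_1)$, which may be empty. On this interval (19) gives $\frac d{dt}\|p\|\le-\frac12k_\Omega\rho\|p\|^3$, or equivalently

$$\tfrac d{dt}\|p\|^{-1}\ge\tfrac12k_\Omega\rho\|p\|.$$

Since $0<\|p\|^{-1}<1$ there,

$$t_1\le\int_0^{t_1}\rho\|p\|\,dt\le\frac2{k_\Omega}.$$

This estimate does not depend on the initial angular velocity. By (18), on $[0,t_1)$,

$$\|e_R\|\le\pi+2(1+A_1)/k_\Omega<5\pi/4 .$$

After $t_1$, (18) gives $\frac d{dt}\|e_R\|\le-1$ whenever $\|e_R\|\ge\epsilon$. Thus $\|e_R\|\le5\pi/4$ throughout, and the boundary $3\pi/2$ is never reached.

By (14), $\|e_v\|$ grows at most linearly. Also $p$ is bounded, so $\Omega$ is bounded on finite intervals. The solution therefore exists for all time.

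After $t_1$, (19) gives $\frac d{dt}\|p\|\le-1$ whenever $k_\Omega\|p\|\ge2A_2$. Since $t_1\le2$, we conclude that

$$\|e_R\|\le\epsilon,\qquad k_\Omega\|p\|\le2A_2\qquad\text{for }t\ge6.\tag{20}$$

*c) Translational dynamics.* Let $S=8D^2/\eta$, and require $k_v\ge2S/\nu$. This also gives $D/k_v\le\nu$. For $t\ge6$, the last term of the equation in (13) has norm at most $\eta/4$.

If a vector $\zeta$ lies within a distance $r$ of $(y-u)/k_v$, Proposition 1(iii) implies

$$\zeta\cdot(u-\Delta_1)\ge\eta(\|\zeta\|-r)-Dr\ge\eta\|\zeta\|-2Dr.\tag{21}$$

By (8), this applies to $\zeta=s$ with $r=D/k_v$, and to $\zeta=e_v$ with $r=2\nu$.

First take $\zeta=e_v$. Using $e_v\cdot\Delta_2\le0$,

$$m\tfrac d{dt}\|e_v\|\le-\eta+\frac{4D\nu}{\|e_v\|}+\frac\eta4\le-\frac\eta2\qquad\text{if }\|e_v\|\ge\bar v .$$

Hence $\|e_v\|\le\bar v$ from a time $t_2$ onward, where $6\le t_2\le C(1+\|e_v(0)\|)$.

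For $t\ge t_2$, (7) and (13) give

$$\|m\dot s+u-\Delta_1\|\le\eta/4+(mc+2\ell)\bar v\le\eta/2 .$$

Taking $\zeta=s$ in (21),

$$m\tfrac d{dt}\|s\|\le-\frac\eta2+\frac{2D^2}{k_v\|s\|}\le-\frac\eta4\qquad\text{if }k_v\|s\|\ge S .$$

Hence $k_v\|s\|\le S$ from a time $t_3\in[t_2,t_2+C]$ onward.

Finally, $\dot e_x=s-\mathrm{sat}_\nu(ce_x)$. For $t\ge t_3$,

$$\tfrac d{dt}\|e_x\|\le\frac S{k_v}-\min\{\nu,c\|e_x\|\}\le-\frac S{k_v}\qquad\text{if }c\|e_x\|\ge\frac{2S}{k_v}.$$

By (14), $\|e_x(t_3)\|\le\|e_x(0)\|+C(1+\|e_v(0)\|^2)$. Thus $c\|e_x\|\le2S/k_v$ from a time $T\ge t_3$ that satisfies the stated bound. This proves (ii).

Together with (20), we have shown that for all $t\ge T$,

$$c\|e_x\|\le\nu,\quad\|e_v\|\le1,\quad k_v\|s\|\le S,\quad\|e_R\|\le1,\quad k_\Omega\|p\|\le2A_2.\tag{22}$$

The boundedness assertions in (i) follow from (22), (14) and continuity on $[0,T]$. ∎

### C. Proof of Proposition 3

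We derive six linear differential inequalities in the region (22), and combine them into one Lyapunov function. In this region, $\|e_x\|\le1$, $\|p\|\le1$ and $1\le\rho\le2$, and Assumption 2 applies. Put $y_R=e_I+k_\Omega Jp$, and define

$$X=\|e_x\|,\qquad Y=\|y-u_*\|,\qquad Z=\|e_i-u_*\|,$$

$$\Theta=\|e_R\|,\qquad P=\|y_R-\tau_*\|,\qquad W=\|e_I-\tau_*\|.$$

Write $\Sigma=X+Y+Z+\Theta$. Directly from the definitions,

$$\|u-u_*\|\le Y,\qquad\|e_v\|\le cX+\frac{Y+Z}{k_v},\qquad\|p\|\le\frac{C(P+W)}{k_\Omega}.\tag{23}$$

*a) Translational dynamics.* Since $\dot e_x=-ce_x+s$,

$$\dot X\le-cX+(Y+Z)/k_v.\tag{24}$$

Let $H=1+\sup\|\partial_uh\|/c$. Subtracting $\dot u_*$ from the equation for $e_i$ gives

$$\dot Z\le-cZ+cHY+\vartheta.\tag{25}$$

By (4), (13) and (23),

$$m\dot s=-(u-N(t,u))+r_1,\qquad\|r_1\|\le C(X+\Theta)+C(Y+Z)/k_v.\tag{26}$$

The sensitivity condition enters in the next estimate. Split $y-u_*=(y-u)+(u-u_*)$. Apply Proposition 1(iii) with $w=N(t,u)$ to the first part, and the contraction property to the second. This gives

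$$(y-u_*)\cdot(u-N(t,u))\ge\eta\|y-u\|+(1-\kappa)\|u-u_*\|^2 .$$

In the region (22), $\|y-u\|\le S+D$. The right side is therefore at least $\beta Y^2$, where

$$\beta=\tfrac12\min\{\eta/(S+D),\ 1-\kappa\}>0$$

is independent of the gains. Since $\dot y=c(u-e_i)+h(t,u)+k_v\dot s$,

$$\dot Y\le-\frac{\beta k_v}mY+Ck_v(X+\Theta)+C(Y+Z)+\vartheta.\tag{27}$$

*b) Rotational dynamics.* We first show that

$$\|\chi\|\le C_v\Sigma.\tag{28}$$

If $Y<\eta$, then $y$ is interior to $\mathcal U$, so $\dot u=\dot y$ and $\chi=c(u-e_i)+k_v\dot s$. The bound follows from (26) and $\|u-N(t,u)\|\le2Y$. If $Y\ge\eta$, it follows from (14) and $\rho\le2$.

Substituting (23) and (28) into (15),

$$\dot\Theta\le-k_R\Theta+C_v\Sigma+C(P+W)/k_\Omega.\tag{29}$$

By (3) and (7), $\|\tau_*\|<\sigma$. Thus $\|\mathrm{sat}_\sigma(y_R)-\tau_*\|\le P$. It follows that $\|\dot e_I\|\le c(P+W)$ and

$$\dot W\le-cW+cP+\vartheta.\tag{30}$$

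Rewrite (16) as $J\dot p=-(y_R-\tau_*)+r_2$, where

$$r_2=-\big(\rho(1+\|p\|^2)-1\big)k_\Omega Jp+(\rho^{-1}-1)(\Delta_R-e_I)+(\Delta_R-\tau_*)+\Gamma .$$

Note that $\|e_\Omega\|\le2(\|p\|+k_R\Theta)\le C_R$. The four terms are bounded as follows.

- In the first, $k_\Omega\|p\|\le2A_2$ and $0\le\rho(1+\|p\|^2)-1\le\|e_v\|+2\|p\|$.
- In the second, $|\rho^{-1}-1|\le\|e_v\|$ and $\|\Delta_R-e_I\|\le C_R$.
- For the third, use (5) with $d(R,R_*)\le\Theta+CY$, $\|\Omega-\Omega_*\|\le\|e_\Omega\|+CY$ and $|f-f_*|\le Y$.
- For the fourth, use (17) and (28).

Hence $\|r_2\|\le C_R(\Sigma+\|p\|)$, with a constant independent of $k_\Omega$. Since $\dot y_R=\dot e_I+k_\Omega J\dot p$, (23) gives

$$\dot P\le-k_\Omega P+C_Rk_\Omega\Sigma+C_R(P+W)+\vartheta.\tag{31}$$

*c) Lyapunov function for the complete system.* Define

$$\mathcal V=\max\Big\{\sqrt{k_v}\,X,\ \ Y,\ \ \frac Z{2H},\ \ \sqrt{k_v}\,\Theta,\ \ \frac P{\sqrt{k_\Omega}},\ \ \frac W{2\sqrt{k_\Omega}}\Big\}.$$

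Then $\Sigma\le C\mathcal V$. At almost every time, $\dot{\mathcal V}$ equals the derivative of an entry that attains the maximum. The six inequalities give $\dot{\mathcal V}\le-q\mathcal V+\vartheta$, with $q$ as follows.

| Maximal entry | Inequality | $q$ |
|---|---|---|
| $\sqrt{k_v}X$ | (24) | $c-(1+2H)/\sqrt{k_v}$ |
| $Y$ | (27) | $\beta k_v/m-C\sqrt{k_v}$ |
| $Z/(2H)$ | (25) | $c/2$ |
| $\sqrt{k_v}\Theta$ | (29) | $k_R-C_v$ |
| $P/\sqrt{k_\Omega}$ | (31) | $k_\Omega-C_R\sqrt{k_\Omega}$ |
| $W/(2\sqrt{k_\Omega})$ | (30) | $c/2$ |

Recall that $c=2\lambda$. Choose $k_v$ large enough that the first two values are at least $\lambda$. Then choose $k_R$ for the fourth, and finally $k_\Omega$ for the fifth. At each step, impose also the lower bound from Appendix B. This defines the gain thresholds, and yields

$$\dot{\mathcal V}\le-\lambda\mathcal V+\vartheta\qquad\text{in the region (22)}.\tag{32}$$

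In this region, $X,\Theta\le1$, $Y\le S+D$, $Z\le D$, $W\le2\sigma$ and $P\le2\sigma+CA_2$. Thus $\mathcal V(T)$ is bounded independently of the initial state. By (23) and the estimates listed in part b), $\mathcal E$ is at most a constant multiple of $\mathcal V$. Integrating (32) from $T$ proves (12).

For stability, suppose that $\vartheta=0$. By (23) and $k_v\|s\|\le Y+Z$, there is $\mathcal V_0>0$ such that $\mathcal V\le\mathcal V_0$ implies (22). At $t=0$ we have $\Theta=d(R,R_c)$ by (9), and therefore

$$\begin{gathered}Y\le Z+k_v(\|e_v\|+cX),\qquad\Theta\le d(R,R_*)+CY,\\ P\le W+Ck_\Omega\big(\|\Omega-\Omega_*\|+Y+k_R\Theta\big).\end{gathered}$$

So $\mathcal V(0)$ is at most a constant multiple of $\mathcal E(0)$. If $\mathcal E(0)$ is small enough, then $\mathcal V(0)<\mathcal V_0$. By (32), the solution stays in the region (22), and $\mathcal V(t)\le\mathcal V(0)e^{-\lambda t}$. This proves the last assertion. ∎

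### D. Proof of Proposition 4

We construct a force that cancels, to first order, the effect of the thrust vector in one direction.

*a) Construction.* The interior of $\mathcal K$ is dense in $\mathcal K$. We can therefore choose an interior point $w$ such that $F_0=mge_3+w$ and $f_0=\|F_0\|$ satisfy

$$\kappa_0:=(L_R^2/f_0^2+L_f^2)^{1/2}>1.$$

Let $n_3=F_0/f_0$, and let $n_1$ be a unit vector normal to $n_3$. Define

$$a_1=\frac{L_R}{f_0\kappa_0},\qquad a_3=\frac{L_f}{\kappa_0},\qquad a=a_1n_1+a_3n_3,$$

$$\gamma(R,f)=a_1f_0\,(n_1\cdot Re_3)(n_3\cdot Re_3)+a_3(|f|-f_0).$$

Then $\|a\|=1$. The function $b\mapsto(n_1\cdot b)(n_3\cdot b)$ has gradient of norm at most one on the unit sphere, so

$$|\gamma(R,f)-\gamma(R',f')|\le\big(L_R\,d(R,R')+L_f|f-f'|\big)/\kappa_0 .$$

For $F=fRe_3\ne0$, the value of $\gamma$ depends only on $F$, and equals

$$\bar\gamma(F)=a_1f_0\frac{(n_1\cdot F)(n_3\cdot F)}{\|F\|^2}+a_3(\|F\|-f_0).$$

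We have $\bar\gamma(F_0)=0$ and $\nabla\bar\gamma(F_0)=a$. Thus $\zeta\mapsto\bar\gamma(F_0+\zeta a)$ has a smooth local inverse $\psi$, with $\psi(0)=0$ and $\psi'(0)=1$. For small $\epsilon>0$, set

$$\phi(\gamma)=\psi\big(\epsilon\tanh(\gamma/\epsilon)\big),\qquad\Delta_x(R,f)=w+\phi(\gamma(R,f))\,a .$$

If $\epsilon$ is small enough, then $|\phi'|\le\kappa_0$, $|\phi|\le2\epsilon<f_0$, and $\Delta_x\in\mathcal K$. This force is admissible for every command, with $\Delta_2=0$.

Equation (1) becomes

$$m\dot v=-(F-F_0)+\phi(\gamma)\,a.\tag{33}$$

Since $\phi'(0)=1$ and $\nabla\bar\gamma(F_0)=a$, the linear terms along $a$ cancel. Hence there is a constant $K$ with

$$|a\cdot\dot v|\le K\|F-F_0\|^2\qquad\text{for }F\text{ near }F_0.\tag{34}$$

*b) Proof of (i).* The right side of (33) vanishes at $F=F_0$. Conversely, suppose that it vanishes, and put $z=\epsilon\tanh(\gamma/\epsilon)$. Then $F=F_0+\psi(z)a\ne0$, so $\gamma=\bar\gamma(F)=z$. The equation $\gamma=\epsilon\tanh(\gamma/\epsilon)$ forces $\gamma=0$, and hence $F=F_0$.

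*c) Proof of (ii).* Suppose that the stated bound holds. For small $\delta$, (34) applies at all times. Integration by parts gives

$$\delta=a\cdot e_x(0)=\int_0^\infty t\,(a\cdot\dot v)\,dt\le\frac{KC^2\delta^2}{4\lambda^2}.$$

This is impossible for small $\delta$.

*d) Proof of (iii).* Suppose that such a motion exists. Then $R$, $f$ and, by (33), $\ddot e_x$ are Lipschitz in time. Uniformly in $t$,

$$e_x(t+r)-2e_x(t)+e_x(t-r)=r^2\ddot e_x(t)+O(r^3).$$

Letting $t\to\infty$ and then $r\to0$ shows that $\ddot e_x\to0$.

By the Arzelà–Ascoli theorem, a subsequence of the shifts $(R,f)(t+2\pi j/\varpi)$ converges uniformly on $[0,1]$ to a Lipschitz pair. For this pair, the right side of (33) equals $m\ddot x_d(t)=-m\delta\varpi^2\sin(\varpi t)\,a$. This vanishes at $t=0$, so the limiting thrust vector equals $F_0$ there, by part b). It therefore differs from $F_0$ by $O(t)$. Now (34) gives $\delta\varpi^2|\sin\varpi t|=O(t^2)$ as $t\to0$, a contradiction. ∎
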